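# Coupled Local Search Beats 3/2 for Total Weighted Completion Time on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

This paper shows that local search can have a performance guarantee below 3/2 for minimizing total weighted completion time on unrelated parallel machines. Our procedure keeps $O(1/\epsilon^3)$ schedules, reassigns at most two jobs of one schedule per step, and evaluates steps by an explicit potential function that couples the schedules. In every local minimum, the average value of the schedules is within a factor $10/7+\epsilon$ of the optimum. The same guarantee is reached in deterministic polynomial time, without an LP solver or a rounding step. The best previous guarantee for local search was $1.809+\epsilon$; LP rounding is known to achieve ratios smaller than ours. We also prove that ordinary iterative improvement on one schedule, with up to $k$ jobs reassigned per step, has performance guarantee exactly $1+2/\sqrt3$ for every fixed $k\ge2$.

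(*Production-Scheduling: Multiple Machines; Local Search; Performance Guarantees; Analysis of Algorithms*)

## 1. Introduction

In this paper, we ask whether local search can compete in the worst case with algorithms that round a relaxation. The question is raised by the experiments of Vredeveld and Hurkens (2002), who set three rounding algorithms with guarantees $3/2$ or $3/2+\epsilon$ against multi-start iterative improvement and tabu search, for which no guarantees were available. On average, multi-start iterative improvement beat two of the rounding algorithms and came close to the third. We prove that a variant of it, in which the runs are coupled, has a better guarantee than all three.

The problem is denoted by $R\|\sum w_jC_j$. There are $n$ jobs $J_1,\dots,J_n$ and $m$ machines $M_1,\dots,M_m$. Job $J_j$ has weight $w_j$ and needs $p_{ij}>0$ units of uninterrupted processing if it is assigned to $M_i$. We seek a schedule of minimum total weighted completion time, and write $Z^*$ for its value. Jobs of weight zero can be appended at no cost, so we assume $w_j>0$. On each machine it is optimal to sequence by non-increasing $w_j/p_{ij}$ (Smith 1956), so we identify a schedule with an assignment of jobs to machines. The problem is APX-hard (Hoogeveen et al. 1998).

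Independent randomized rounding gives the guarantees $3/2+\epsilon$ (Schulz and Skutella 2002) and $3/2$ (Skutella 2001). Bansal et al. (2016) showed that independent rounding cannot do better, and they were the first to get below $3/2$, by dependent rounding of a semidefinite relaxation. Later rounding methods achieved $1.488$ (Im and Shadloo 2020), $1.45$ (Im and Li 2023), $1.398$ (Harris 2025), $1.36+\epsilon$ (Li 2025), and $1.3168+\epsilon$ (Tong and Xu 2026).

The guarantees for local search are much weaker. Correa and Muñoz (2022) studied the jump and swap neighborhoods and established the tight bound $(3+\sqrt5)/2\approx2.618$ for jumps. Cole et al. (2011) obtained $2+\epsilon$ by guiding the jumps with a modified objective, and Caragiannis et al. (2017) improved this to $(5+\sqrt5)/4+\epsilon\approx1.809+\epsilon$. Kashaev (2025) reports the latter as the best known combinatorial algorithm and proves a lower bound of $1.791$ for it. For larger neighborhoods, Gałązka and Wdowicka (2026) determined exact guarantees in the special case of unit jobs with assignment restrictions and an optimal schedule of length one.

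Our main result concerns a search on $N$ schedules at once, where $N$ depends only on $\epsilon$. A step reassigns one or two jobs in one schedule. The potential is a weighted sum of the average value of the schedules and a convex function of the frequencies with which they assign jobs to machines. Every local minimum contains a schedule of value at most $(10/7+O(\epsilon))Z^*$ (Theorem 1), and such a schedule is found in polynomial time (Theorem 2). To our knowledge, this is the first guarantee below $3/2$ for a local search procedure. It does not improve on the best ratio obtained by rounding.

We complement this with results on a single schedule (Theorems 3 and 4). With the true objective, two-job moves lower the guarantee from $2.618$ to $1+2/\sqrt3\approx2.155$, and moves of any larger fixed size gain nothing more. Adding a multiple of the total weighted processing time to the objective gives $1.72$. No rational reweighting of this kind gets below $1.719$ with moves of fixed size.

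Several ingredients come from earlier work. Searching with a potential other than the objective is known as non-oblivious local search (Khanna et al. 1998). Filmus and Ward (2014) and Buchbinder and Feldman (2024) used it to match relaxation-based results in submodular maximization, the latter on a replicated ground set. We use the inner product of Cole et al. (2011). Our convex function is a smoothed, layer-by-layer version of the water-filling relaxation that Feng et al. (2026) gave for jobs with equal ratios. The main new tool is Lemma 3, which combines two-job moves into a step toward an arbitrary fractional assignment. Applied to the average of the $N$ schedules, it shows that local optimality forces the variance reduction for which earlier algorithms need dependent rounding.

Section 2 describes the procedure, and Section 3 contains the lemma on combining moves. The coupled search is analyzed in Section 4 and search on a single schedule in Section 5. We end with some remarks in Section 6.

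## 2. Local Search Procedures

### 2.1. The Objective Function

A *fractional assignment* is a matrix $x\in\mathbb R_+^{m\times n}$ with $\sum_ix_{ij}=1$ for all $j$. A schedule is an integral fractional assignment. We write $a_+=\max(a,0)$ and $\delta_{ij}=p_{ij}/w_j$.

A *layer* is a pair $\omega=(i,t)$ of a machine index and a real number $t\ge0$. Its job set is $S=\{j:\delta_{ij}>t\}$. For $x\in\mathbb R^{m\times n}$, let
$$L(x)=\sum_{j\in S}w_jx_{ij},\qquad d(x)=\sum_{j\in S}w_j^2x_{ij}.$$
We suppress the dependence on the layer, and $\int\cdot\,d\omega$ stands for $\sum_i\int_0^\infty\cdot\,dt$. Define
$$\langle x,y\rangle=\int L(x)L(y)\,d\omega=\sum_{i,j,l}x_{ij}y_{il}\,w_jw_l\min(\delta_{ij},\delta_{il}),$$
$$D(x)=\int d(x)\,d\omega=\sum_{i,j}w_jp_{ij}x_{ij},$$
and $\|x\|^2=\langle x,x\rangle$. The bilinear form is positive semidefinite.

Under Smith's rule, a pair of jobs $J_j,J_l$ on $M_i$ causes a waiting cost of $\min(w_lp_{ij},w_jp_{il})=w_jw_l\min(\delta_{ij},\delta_{il})$. Hence the value of a schedule $z$ is
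$$Z(z)=\tfrac12\big(\|z\|^2+D(z)\big),\tag{1}$$
and $D(z)\le Z(z)$. Formula (1) also holds for a non-negative integral matrix $z$, if $z_{ij}$ is read as the number of copies of $J_j$ on $M_i$.

### 2.2. Neighborhoods

A *jump* transfers one job to another machine. An *ejection* consists of a jump of a job $J_j$ to a machine $M_i$, together with a jump of a job $J_l$ that was on $M_i$ to any other machine. It is an ejection chain of length two in the sense of Glover (1996). If $J_l$ goes to the machine that $J_j$ came from, the ejection is a *swap*.

Unless stated otherwise, a *move* is a jump or an ejection. A schedule has $O(n^2m)$ moves. We identify a move with the matrix $\Delta$ that it adds to the schedule, and $|\Delta|$ denotes the matrix of absolute values.

### 2.3. A Convex Lower Bound

Fix $0<\epsilon\le1/24$. For $x\ge0$ and each layer, let
$$\Lambda(x,h)=2hL(x)-h^2+(1-\epsilon)\sum_{j\in S}x_{ij}(w_j-h)_+^2,\qquad f(x)=\max_{h\ge0}\Lambda(x,h).\tag{2}$$
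Define
$$F(x)=\tfrac12\Big(\int f(x)\,d\omega+D(x)\Big),$$
and let $Z_F$ be the minimum of $F$ over all fractional assignments. The variable $h$ plays the role of the water level in Feng et al. (2026). The factor $1-\epsilon$ makes $F$ smooth.

**LEMMA 1.** *(a) $F$ is convex, and $f(x)\ge\max\big(L(x)^2,(1-\epsilon)d(x)\big)$ in every layer.*

*(b) $F(z)=Z(z)$ for every non-negative integral matrix $z$.*

*(c) For every $x\ge0$ there is a linear function $g_x$ such that, whenever $x+\Delta\ge0$,*
$$0\le F(x+\Delta)-F(x)-g_x(\Delta)\le\frac1{2\epsilon}\big\|\,|\Delta|\,\big\|^2.$$

PROOF. (a) The function $f$ is a maximum of affine functions of $x$. The two bounds follow by taking $h=L(x)$ and $h=0$.

(b) For integral $z$ we have $\sum_{j\in S}z_{ij}(w_j-h)_+\le(L(z)-h)_+$, and so $\sum_{j\in S}z_{ij}(w_j-h)_+^2\le(L(z)-h)^2$. Thus $f(z)\le L(z)^2$, and equality holds by (a).

(c) Fix a layer and write $L=L(x)$. The function
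$$\psi(h)=\tfrac12\,\partial_h\Lambda(x,h)=L-h-(1-\epsilon)\sum_{j\in S}x_{ij}(w_j-h)_+$$
is concave, with $\psi(0)=\epsilon L$ and $\psi(L)\le0$. If $L>0$, it has a zero $h^*\in(0,L]$. By concavity, $\psi(h)$ is at least $\epsilon L(1-h/h^*)$ for $h\le h^*$ and at most this value for $h\ge h^*$. Since $L/h^*\ge1$, integration shows that $h^*$ attains the maximum in (2) and that
$$\Lambda(x,h)\le f(x)-\epsilon(h-h^*)^2\qquad\text{for all }h\ge0.\tag{3}$$
If $L=0$, the same is true with $h^*=0$.

The coefficient of $x_{ij}$ in $\Lambda(x,h)$ is $\phi_j(h)=2hw_j+(1-\epsilon)(w_j-h)_+^2$, and $0\le\phi_j'(h)\le2w_j$. Let $\ell(\Delta)=\sum_{j\in S}\phi_j(h^*)\Delta_{ij}$. Then $f(x+\Delta)\ge\Lambda(x+\Delta,h^*)=f(x)+\ell(\Delta)$. In the other direction, (3) gives, for all $h\ge0$,
$$\Lambda(x+\Delta,h)\le f(x)+\ell(\Delta)+2L(|\Delta|)\,|h-h^*|-\epsilon(h-h^*)^2\le f(x)+\ell(\Delta)+\frac{L(|\Delta|)^2}{\epsilon}.$$
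The claim follows with $g_x(\Delta)=\frac12\big(\int\ell(\Delta)\,d\omega+D(\Delta)\big)$. □

We can place $Z_F$ among the lower bounds compared by Vredeveld and Hurkens (2002). The convex quadratic bound $Z_{CQP}$ is the minimum of $\max\big(D(x),\frac12(\|x\|^2+D(x))\big)$ over all fractional assignments. Their strongest bound, $Z_{LPX}\le Z^*$, is the value of the LP-relaxation (LPX) in time-indexed starting-time variables. We need one fact about it (Van den Akker et al. 2000; Vredeveld and Hurkens 2002, Section 2.3). On each machine, a feasible solution to (LPX) is a convex combination of *semi-schedules*, which are single-machine schedules in which a job may occur any number of times.

**LEMMA 2.** $(1-\epsilon)Z_{CQP}\le Z_F\le Z_{LPX}$.

PROOF. The first inequality follows from Lemma 1(a). For the second, we use the convexity argument of Vredeveld and Hurkens (2002, Theorem 1). Take an optimal solution to (LPX), and draw a semi-schedule for each machine according to its convex combination. Let $z_{ij}$ be the number of copies of $J_j$ on $M_i$. Then $\mathbb Ez$ is a fractional assignment, and by Smith's rule the semi-schedules cost at least $Z(z)$. Hence $Z_F\le F(\mathbb Ez)\le\mathbb EF(z)=\mathbb EZ(z)\le Z_{LPX}$. □

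### 2.4. Coupled Iterative Improvement

Let $N=\lceil\epsilon^{-3}\rceil$. A *population* is a list of schedules $z^1,\dots,z^N$. Its mean assignment, mean value and potential are
$$x=\frac1N\sum_rz^r,\qquad\bar Z=\frac1N\sum_rZ(z^r),\qquad\Phi=F(x)+\epsilon\bar Z.\tag{4}$$
A neighbor of the population arises by applying one move to one of its schedules. We call the population *stable* if no neighbor has a potential below $\big(1-\epsilon^2/(nN)\big)\Phi$. In particular, every local minimum of $\Phi$ is stable.

*Coupled iterative improvement* starts from $N$ copies of a schedule that puts each job on a fastest machine. While the population is not stable, it passes to any neighbor that violates stability. It then returns the best of the $N$ schedules. Without the term $F(x)$, the schedules would not interact, and we would have $N$ runs of ordinary iterative improvement.

## 3. Combining Moves

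Let $z$ be a schedule and $y$ a fractional assignment. The difference $y-z$ is a non-negative combination of jumps. Because $Z$ is quadratic, each jump incurs a second-order cost. An ejection saves part of this cost, since the arriving job and the departing job partly cancel. We now measure how much can be saved.

Let $\kappa\ge1$. Only Section 5.1 uses $\kappa>1$. For each machine $M_i$, fix an order of all jobs by non-increasing $\delta_{ij}$, so that the job set of every layer is an initial segment. In this order, and starting from $0$, lay out consecutive intervals $I_{ij}$ of length $w_jz_{ij}$. In the same way, lay out intervals $I'_{ij}$ of length $\kappa w_jy_{ij}$.

In a layer $(i,t)$, the intervals $I_{ij}$ with $j\in S$ partition $[0,L(z))$. Let $\alpha(u)=w_j$ for $u\in I_{ij}$, $j\in S$, and $\alpha(u)=0$ for $u\ge L(z)$. Define $\beta$ likewise from the intervals $I'_{ij}$, so that $\beta(u)=0$ for $u\ge\kappa L(y)$. The *overlap* of $z$ and $y$ in the layer is
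$$G=\frac1\kappa\int_0^\infty\min\big(\alpha(u),\beta(u)\big)\,du.\tag{5}$$

**LEMMA 3.** *There are rates $\theta_\Delta\ge0$ for the moves $\Delta$ of $z$ such that*
$$\sum_\Delta\theta_\Delta\le n,\qquad\sum_\Delta\theta_\Delta\Delta=y-z,\qquad\sum_\Delta\theta_\Delta\big\|\,|\Delta|\,\big\|^2\le2\big(D(y)+D(z)\big),\tag{6}$$
$$\sum_\Delta\theta_\Delta\|\Delta\|^2\le D(y)+D(z)-\int G\,d\omega.\tag{7}$$
*If $G$ is replaced by $0$, jumps alone suffice.*

PROOF. Let $u_{ij}$ be the matrix with a single entry $1$ in position $(i,j)$. These matrices have non-negative inner products, those of different machines are orthogonal, and $\|u_{ij}\|^2=w_jp_{ij}$. For $z_{ij}=0$, let $e_{ij}=u_{ij}-u_{i(j),j}$ be the jump of $J_j$ from its present machine $M_{i(j)}$ to $M_i$. With $C=\sum_{i,j}y_{ij}z_{ij}w_jp_{ij}$, we have
$$\sum_{i,j:\,z_{ij}=0}y_{ij}e_{ij}=y-z,\qquad\sum_{i,j:\,z_{ij}=0}y_{ij}\|e_{ij}\|^2=D(y)+D(z)-2C.\tag{8}$$
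Also $\|\,|e_{ij}|\,\|=\|e_{ij}\|$. Giving $e_{ij}$ the rate $y_{ij}$ therefore proves the last statement.

We now group part of these jumps into ejections. Let
$$\tau_i(j,l)=\frac{|I'_{ij}\cap I_{il}|}{\kappa},\qquad\pi_i(j,l)=\frac{\tau_i(j,l)}{\max(w_j,w_l)},$$
$$\gamma_i(j,l)=\pi_i(j,l)\langle u_{ij},u_{il}\rangle=\tau_i(j,l)\min(w_j,w_l)\min(\delta_{ij},\delta_{il}).$$
Since $\sum_l\tau_i(j,l)\le w_jy_{ij}$ and $\sum_j\tau_i(j,l)\le w_lz_{il}$, we get
$$\sum_l\pi_i(j,l)\le y_{ij},\qquad\sum_j\pi_i(j,l)\le z_{il},\tag{9}$$
$$\sum_l\gamma_i(j,l)\le y_{ij}w_jp_{ij},\qquad\sum_j\gamma_i(j,l)\le z_{il}w_lp_{il}.\tag{10}$$
In each layer $G=\sum_{j,l\in S}\tau_i(j,l)\min(w_j,w_l)$, and hence $\int G\,d\omega=\sum_{i,j,l}\gamma_i(j,l)$.

For all $i,j,l,i'$ with $z_{ij}=0$, $z_{il}=1$ and $i'\ne i$, give the ejection $e_{ij}+e_{i'l}$ the rate $\frac12\pi_i(j,l)y_{i'l}$. If the same move arises twice, its rates are added. By (9), every jump $e_{ij}$ is used with total rate at most $y_{ij}/2$ as the first part of an ejection, and with total rate at most $y_{ij}/2$ as the second part. Give what is left of $y_{ij}$ to the single jump $e_{ij}$.

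Each jump $e_{ij}$ is now used with total rate exactly $y_{ij}$. This yields the first two statements of (6). The third follows from (8) and $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$.

For an ejection as above, $i(j)\ne i$ and $i'\ne i$ imply
$$\langle e_{ij},e_{i'l}\rangle=-\langle u_{ij},u_{il}\rangle-\langle u_{i(j),j},u_{i'l}\rangle\le-\langle u_{ij},u_{il}\rangle.$$
Using $\sum_{i'\ne i}y_{i'l}=1-y_{il}$ and (8), we obtain
$$\sum_\Delta\theta_\Delta\|\Delta\|^2\le D(y)+D(z)-2C-\sum_{i,j,l}(1-z_{ij})(1-y_{il})\gamma_i(j,l).$$
Finally, $(1-z_{ij})(1-y_{il})\ge1-z_{ij}-y_{il}$. By (10), the last sum is therefore at least $\int G\,d\omega-2C$. This proves (7). □

For $b\ge0$, let $Z_b(z)=\frac12\big(\|z\|^2+bD(z)\big)$, so that $Z_1=Z$. Expanding the square and applying Lemma 3 gives
$$2\sum_\Delta\theta_\Delta\big(Z_b(z+\Delta)-Z_b(z)\big)\le2\langle z,y-z\rangle+(1+b)D(y)+(1-b)D(z)-\int G\,d\omega.\tag{11}$$

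## 4. Performance Guarantee of the Coupled Search

Throughout this section, $z$ is a uniformly random member of a population with mean $x=\mathbb Ez$, and $\kappa=1$. In each layer we write
$$\mu=L(x),\qquad\sigma^2=\mathbb E\big(L(z)-\mu\big)^2,\qquad d=d(x).$$
By (1),
$$2\bar Z=\int(\mu^2+\sigma^2+d)\,d\omega.\tag{12}$$

### 4.1. Quality of Stable Populations

We will use Lemma 3 twice. Moving toward a minimizer of $F$ shows that $F(x)$ is close to $Z_F$. Moving toward $x$ itself leaves $F$ unchanged to first order, and shows that $\int(d-\sigma^2-\frac12\mathbb EG)\,d\omega$ is almost non-negative. The following lemma turns these two facts into a bound on $\bar Z$.

**LEMMA 4.** *Let $G$ be the overlap of $z$ and $x$. For every population and every layer,*
$$\mu^2+\sigma^2+d+\frac{27}{25}\Big(d-\sigma^2-\frac12\mathbb EG\Big)\le\frac{10}7\Big(d+\frac{f(x)}{1-\epsilon}\Big).\tag{13}$$

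PROOF. All sums below run over $j\in S$. Let $c=5\mu/9$. Integrating the inequality
$$\min(\alpha,\beta)\ge\min(\alpha,c)+\min(\beta,c)-c$$
over $[0,\max(L(z),\mu))$ gives
$$G\ge\sum_j(z_{ij}+x_{ij})\,w_j\min(w_j,c)-c\max(L(z),\mu).$$
Moreover, $\mathbb E\max(L(z),\mu)=\mu+\frac12\mathbb E|L(z)-\mu|\le\mu+\sigma/2$. Hence
$$d-\tfrac12\mathbb EG\le\sum_jx_{ij}w_j(w_j-c)_++\frac{c\mu}2+\frac{c\sigma}4.$$
As $\frac{27}{25}c=\frac35\mu$, the left-hand side of (13) is at most
$$\Big(\frac{13}{10}\mu^2+\frac3{20}\mu\sigma-\frac2{25}\sigma^2\Big)+\sum_jx_{ij}\Big(w_j^2+\frac{27}{25}w_j(w_j-c)_+\Big).\tag{14}$$
Maximizing over $\sigma$ bounds the first bracket by
$$\Big(\frac{13}{10}+\frac9{128}\Big)\mu^2=\frac{877}{640}\mu^2\le\frac{48}{35}\mu^2=\frac{10}7\cdot\frac{24}{25}\mu^2.$$

For the sum in (14), put $h=4\mu/5$. We claim that every $w\ge0$ satisfies
$$w^2+\frac{27}{25}w(w-c)_+\le\frac{10}7\big(w^2+(w-h)_+^2\big).\tag{15}$$
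This is clear for $w\le c$. For $c\le w\le h$, the right-hand side minus the left-hand side equals $w(105\mu-114w)/175\ge0$. For $w\ge h$, the difference equals
$$\frac{136w^2-295w\mu+160\mu^2}{175},$$
which is non-negative because $295^2=87025<87040=4\cdot136\cdot160$.

Since $\frac{24}{25}\mu^2=2h\mu-h^2\ge0$, expression (14) is at most
$$\frac{10}7\Big(d+2h\mu-h^2+\sum_jx_{ij}(w_j-h)_+^2\Big)\le\frac{10}7\Big(d+\frac{\Lambda(x,h)}{1-\epsilon}\Big).$$
The lemma follows from $\Lambda(x,h)\le f(x)$. □

**THEOREM 1.** *Let $0<\epsilon\le1/24$ and $N=\lceil\epsilon^{-3}\rceil$. Every stable population satisfies*
$$\bar Z\le\Big(\frac{10}7+12\epsilon\Big)Z_F\le\Big(\frac{10}7+12\epsilon\Big)Z_{LPX}\le\Big(\frac{10}7+12\epsilon\Big)Z^*.$$
*If stability is required for jumps only, the same holds with the factor $3/2+13\epsilon$.*

PROOF. By Lemma 1, $F(x)\le\mathbb EF(z)=\bar Z$, and so $\Phi\le2\bar Z$. Also $D(x)\le\bar Z$.

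Applying a move $\Delta$ to $z^r$ changes $x$ by $\Delta/N$. Stability, Lemma 1(c) and $1/(\epsilon N)\le\epsilon^2$ give
$$-\frac{2\epsilon^2\bar Z}n\le g_x(\Delta)+\frac{\epsilon^2}2\big\|\,|\Delta|\,\big\|^2+\epsilon\big(Z(z^r+\Delta)-Z(z^r)\big).$$
Let $y$ be any fractional assignment. Add these inequalities with the rates that Lemma 3 provides for $z^r$ and $y$, and then average over $r$. By (6), by (11) with $b=1$, and by $D(x)\le\bar Z$,
$$-3\epsilon^2\bar Z\le g_x(y-x)+\epsilon^2D(y)+\epsilon\,\mathbb E\Big[\langle z,y-z\rangle+D(y)-\frac12\int G\,d\omega\Big],\tag{16}$$
where $G$ is the overlap of $z$ and $y$.

First, let $y$ minimize $F$. Lemma 1 gives $g_x(y-x)\le Z_F-F(x)$ and $\|y\|^2+D(y)\le2Z_F$. Furthermore, $\langle z,y-z\rangle\le\|y\|^2/4$ and $G\ge0$. Thus (16) yields
$$F(x)\le(1+2\epsilon+2\epsilon^2)Z_F+3\epsilon^2\bar Z\le(1+3\epsilon)Z_F+3\epsilon^2\bar Z.\tag{17}$$

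Second, let $y=x$. Now $g_x(y-x)=0$ and $\mathbb E\langle z,x-z\rangle=-\int\sigma^2\,d\omega$. Thus (16) yields
$$\int\Big(d-\sigma^2-\frac12\mathbb EG\Big)d\omega\ge-4\epsilon\bar Z.\tag{18}$$
We integrate (13) over all layers and use (12) and (18). With $\rho=10/7$, the result is
$$\Big(1-\frac{54}{25}\epsilon\Big)\bar Z\le\frac{\rho F(x)}{1-\epsilon}.\tag{19}$$

If only jumps are considered, (16)–(18) hold with $G=0$. Then $2\bar Z\le\int(\mu^2+2d)\,d\omega+4\epsilon\bar Z$. By Lemma 1(a), $\mu^2+2d\le\frac32\big(d+f(x)/(1-\epsilon)\big)$. So in this case (19) holds with $\rho=3/2$.

In both cases $(1-\epsilon)(1-\frac{54}{25}\epsilon)-3\rho\epsilon^2\ge1-4\epsilon$. Combining (17) and (19), and using $\epsilon\le1/24$, we conclude that
$$\bar Z\le\rho\,\frac{1+3\epsilon}{1-4\epsilon}\,Z_F\le\rho\Big(1+\frac{42}5\epsilon\Big)Z_F.$$
Lemma 2 completes the proof. □

### 4.2. Running Time

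The threshold in the definition of stability is the usual device for bounding the number of iterations; see Orlin et al. (2004).

**THEOREM 2.** *Let $1/\epsilon\ge24$ be an integer. Coupled iterative improvement stops after $O(\epsilon^{-5}n\log(2n))$ iterations, whichever improving neighbors it selects. It is a deterministic $(10/7+12\epsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\epsilon$.*

PROOF. The initial schedule $z^0$ minimizes $D$ over all fractional assignments. In each layer $L(z^0)^2\le n\,d(z^0)$, so the initial potential is $(1+\epsilon)Z(z^0)\le2nD(z^0)$. Every population has $\Phi\ge D(x)/2\ge D(z^0)/2$. Each iteration multiplies $\Phi$ by at most $1-\epsilon^2/(nN)$. Hence there are at most $nN\epsilon^{-2}\ln(4n)$ iterations.

An iteration inspects $O(Nn^2m)$ neighbors. On each machine, the layers have at most $n$ distinct non-empty job sets. For each of them, $\Lambda(x,\cdot)$ is piecewise quadratic with at most $n+1$ pieces. So $\Phi$ can be evaluated exactly in polynomial time. The best schedule of the final population has value at most $\bar Z$, and Theorem 1 applies. □

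## 5. Performance Guarantees for a Single Schedule

We now consider iterative improvement on one schedule, guided by $Z_b$. The case $b=1$ is ordinary iterative improvement. Reweighting the processing cost against the waiting cost goes back to Cole et al. (2011) and Caragiannis et al. (2017). A *$k$-move* changes the machines of at most $k$ jobs in an arbitrary way. Jumps and ejections are 2-moves.

### 5.1. Upper Bounds

**THEOREM 3.** *If no jump or ejection decreases $Z(z)$, then $Z(z)\le(1+2/\sqrt3)Z^*$. If no jump or ejection decreases $Z_2(z)$, then $Z(z)\le1.72\,Z^*$.*

PROOF. We use the following parameters.

| $b$ | $\rho$ | $\lambda$ | $c$ | $\kappa$ |
|---|---|---|---|---|
| $1$ | $1+2/\sqrt3$ | $1+1/\sqrt3$ | $1$ | $1$ |
| $2$ | $43/25$ | $59/75$ | $16/75$ | $\sqrt3$ |

In both rows,
$$c=1+\lambda(1-b),\qquad c\kappa^2=\lambda(1+b)-\rho\le\lambda,\tag{20}$$
$$\rho=\kappa^2(2\lambda-1),\qquad(2\lambda-1)\rho-\lambda^2\ge c\rho.\tag{21}$$
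The last relation is an equality in the first row. In the second row it reads $2066/5625\ge2064/5625$.

Let $y$ be an optimal schedule. In a given layer, write $a=L(z)$ and $o=L(y)$, and let
$$Q=(2\lambda-1)a^2-2\lambda ao+\rho o^2.$$
By local optimality, the right-hand side of (11) is non-negative. Adding $\lambda$ times this quantity to $2Z(z)-2\rho Z(y)$ and using (20), we find
$$2Z(z)-2\rho Z(y)\le\int\Big(c\big(d(z)+\kappa^2d(y)-\kappa^2G\big)-Q\Big)d\omega.\tag{22}$$
It remains to show that the integrand is non-positive.

The functions in (5) satisfy $\int\alpha\,du=d(z)$, $\int\kappa\beta\,du=\kappa^2d(y)$ and $\int\min(\alpha,\kappa\beta)\,du\le\kappa^2G$. As $z$ and $y$ are integral, $\alpha\le a$ and $\kappa\beta\le\kappa o$. Both functions vanish beyond $\max(a,\kappa o)$. Therefore
$$d(z)+\kappa^2d(y)-\kappa^2G\le\int_0^\infty\max(\alpha,\kappa\beta)\,du\le\max(a,\kappa o)^2.$$
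Minimizing $Q$ over $o$, and separately over $a$, gives by (21)
$$Q\ge\Big(2\lambda-1-\frac{\lambda^2}\rho\Big)a^2\ge ca^2,\qquad Q\ge\Big(\rho-\frac{\lambda^2}{2\lambda-1}\Big)o^2\ge c\kappa^2o^2.$$
Hence $Q\ge c\max(a,\kappa o)^2$, as required. □

### 5.2. Lower Bounds

In the instances below, each job is *admissible* on two machines. Its other processing times are so large that no improving move uses them. All data are rational and can be scaled to integers. Trees and paths with geometrically scaled costs are a standard source of lower bounds in load balancing; see Caragiannis et al. (2011).

**THEOREM 4.** *Let $k\ge1$ be a fixed integer and $b\ge0$ a rational number. Let $\Gamma(k,b)$ be the supremum of $Z(z)/Z^*$ over all instances and all schedules $z$ for which no $k$-move decreases $Z_b$. Then*
$$\Gamma(k,1)\ge1+\frac2{\sqrt3}\qquad\text{and}\qquad\Gamma(k,b)\ge\frac{153}{89}>1.719.$$
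*Consequently, $\Gamma(k,1)=1+2/\sqrt3$ for all $k\ge2$.*

PROOF. Put $B=(1+b)/2$. Choose positive rationals $\xi$ and $\eta$ with $\xi<B$ and $\eta^2<B+\eta$. Let $\zeta>0$ be a rational so small that $(1+\zeta)\eta^2<B+\eta-\zeta$. Take integers $H\ge1$ and $W\ge\max(k\xi,k\eta,b)/\zeta$.

*The instance.* The machines are the nodes of two complete $W$-ary trees of depth $H$, which we call left and right. The jobs are the edges of these trees and one more edge that joins the two roots. Each job is admissible on its two endpoints. For a given machine, the edges to its children are its *lower* jobs, and the remaining incident edge is its *upper* job.

The job between the roots has weight $1$. In the left tree, the lower jobs of a machine weigh $\xi/W$ times as much as its upper job. In the right tree this factor is $\eta/W$.

All jobs admissible on a machine $M_i$ have the same ratio $\delta_{ij}$ on it. We specify this ratio through the *scale* of the machine, which is $w_jp_{ij}$ for its upper job $J_j$. At depth $e$, the scale is $q_e$ in the left tree and $s_e$ in the right tree, where $s_0=1$ and
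$$\begin{aligned}(B+\zeta)q_0&=(B+\eta-\zeta)s_0,\\(B+\zeta)q_e&=q_{e-1}\,\xi/W&&(1\le e\le H),\\(B+\eta-\zeta)s_e&=s_{e-1}(1+\zeta)\eta^2/W&&(1\le e<H),\\Bs_H&=s_{H-1}(1+\zeta)\eta^2/W.\end{aligned}\tag{23}$$
In the schedule $z$, each left machine processes its upper job and each right machine processes its lower jobs. In the schedule $y$, every job is on its other admissible machine.

*Local optimality.* Consider a $k$-move of $z$ that uses admissible machines only. For a given machine, let $\chi\in\{0,1\}$ indicate whether its upper job moves, and let $\nu\le k$ be the number of its lower jobs that move.

On a left machine at depth $e$, put $v=\nu\xi/W\le\zeta$. The contribution of this machine to $Z_b$ changes by
$$\frac{q_e}2\Big((1-\chi+v)^2-1-b\chi+\frac{b\nu\xi^2}{W^2}\Big)\ge q_e\Big(\nu\,\frac\xi W-(B+\zeta)\chi\Big).$$
On a right machine at depth $e<H$, put $v=\nu\eta/W\le\zeta$. The change is
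$$\frac{s_e}2\Big((\eta-v+\chi)^2-\eta^2+b\chi-\frac{b\nu\eta^2}{W^2}\Big)\ge s_e\Big((B+\eta-\zeta)\chi-\nu\,\frac{(1+\zeta)\eta^2}W\Big).$$
On a right leaf, the change is $Bs_H\chi$.

In these lower bounds, each moved job contributes a negative term on the machine it leaves and a positive term on the machine it enters. By (23), the two terms cancel. So the move does not decrease $Z_b$.

*The ratio.* In $z$, a left machine at depth $e$ costs $q_e$, and an internal right machine costs $\frac12s_e\eta^2(1+1/W)$. In $y$, an internal left machine costs $\frac12q_e\xi^2(1+1/W)$, and a right machine costs $s_e$. The remaining machines are empty.

Let first $H\to\infty$ and then $\zeta\to0$, which forces $W\to\infty$. By (23), the total scale of the leaves tends to $0$, and
$$\sum_eW^eq_e\to\frac{B+\eta}{B-\xi},\qquad\sum_eW^es_e\to\frac{B+\eta}{B+\eta-\eta^2}.$$
Since $Z^*\le Z(y)$, it follows that
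$$\Gamma(k,b)\ge\frac{2(B+\eta-\eta^2)+\eta^2(B-\xi)}{\xi^2(B+\eta-\eta^2)+2(B-\xi)}.\tag{24}$$

For $\xi=4/9$ and $\eta=4/3$, both $B-\xi$ and $B+\eta-\eta^2$ equal $B-4/9>0$. The bound (24) is then $(2+\eta^2)/(2+\xi^2)=153/89$. For $b=1$, let $\xi=\eta$ tend to $\sqrt3-1$. The bound tends to
$$\frac{6-2\sqrt3}{18\sqrt3-30}=1+\frac2{\sqrt3}.$$
The last statement of the theorem now follows from Theorem 3. □

The next example shows that swaps cannot take the place of ejections in the first statement of Theorem 3.

**EXAMPLE 1.** Let $g$ be a rational number with $1<g<(1+\sqrt5)/2$. For $j=1,\dots,n$, job $J_j$ has weight $g^j$ and is admissible on $M_j$ and $M_{j+1}$. The admissible jobs have ratio $\delta_{ij}=g^{-2i}$ on $M_i$ for $i\le n$, and ratio $g^{-2n}$ on $M_{n+1}$.

Assigning each $J_j$ to $M_j$ costs $n$. A jump of $J_j$ with $j<n$ saves $1$ and costs $g^{-2}+g^{-1}>1$. A jump of $J_n$ leaves the value unchanged, and no swap is admissible. Yet assigning each $J_j$ to $M_{j+1}$ costs only $(n-1)g^{-2}+1$. The ratio of the two values comes arbitrarily close to $(3+\sqrt5)/2$.

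## 6. Concluding Remarks

Our aim was a worst-case counterpart to the experimental comparison of Vredeveld and Hurkens (2002). Ordinary iterative improvement cannot match the guarantee $3/2$ of their rounding algorithms, however large a fixed number of jobs it may move. With a constant number of coupled schedules, jumps come arbitrarily close to $3/2$, and ejections get below it. None of the upper-bound proofs compares the weights of a job on two machines. Theorems 1–3 therefore extend to positive machine-dependent weights $w_{ij}$, with each job initially placed so as to minimize $w_{ij}p_{ij}$.

The population size in Theorem 1 is far too large for practice, and we have not tested whether small populations help. We also do not know whether $10/7$ is tight for the coupled search.

Two further questions remain open. The first is whether longer ejection chains bring the coupled search down to the best ratios obtained by rounding. In Lemma 3, a jump earns a saving on only one of its two machines. Inside a long chain it would earn one on both, but a chain that returns to a machine creates cross terms that we cannot control. The second is whether some potential that depends only on the jobs present on each machine gives a guarantee below $3/2$ on a single schedule. By Theorem 4, such a potential must be sought outside the family considered in Section 5.
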